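# Universal Resource Allocation Over Fading Multiple Access and Broadcast Channels With a Logarithmic Price of Causality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much extra buffering is needed to approach ergodic capacity when neither the fading statistics nor the future channel states are known. We treat $J$-user Gaussian multiple-access and broadcast channels with known current state, bounded arrivals, and gains bounded above and away from zero. We construct one causal scheme whose guarantee holds on every fading sequence and in every time window. Its weighted energy in excess of the ergodic optimum is at most $1+\eta$ times that of the best clairvoyant scheduler with buffer $B$, plus $\epsilon$ per block and a term independent of the window. Its own buffer is $O(JB\eta^{-1}\log(J/\epsilon))$. For $J\ge2$, $\eta\le1/64$ and small $\epsilon$, this order is optimal in the worst case, even for causal schedulers that know the statistics. If time division replaces superposition coding, the worst-case buffer factor becomes $\Omega(\epsilon^{-1/2})$ already for two users.**

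***Index Terms*—Fading channels, resource allocation, ergodic capacity, power–delay tradeoff, universal scheduling.**

## I. Introduction

The ergodic capacity regions of fading Gaussian multiple-access and broadcast channels are achieved by greedy allocations driven by a few Lagrange multipliers [2]–[4]. Wang and Gao [1] proposed learning these multipliers by stochastic dual-gradient iterations. They sought a scheme that needs no fading distribution, needs no Markov model, and keeps tracking when the statistics change. Their guarantee is a limit as the stepsize vanishes. Since a rate multiplier is essentially the stepsize times a backlog, delay and tracking time both diverge in that limit. This leaves open how much delay the three goals really cost.

Sharp answers exist for special processes. Berry and Gallager [5] showed that excess power $\epsilon$ requires average delay of order $\epsilon^{-1/2}$ in a single-user Markov model. Neely [6] extended this law to downlinks with independent and identically distributed (i.i.d.) states, and attained it within a logarithm. Schemes that add a queue correction to a learned multiplier have near-optimal tradeoffs for i.i.d. states under structural assumptions [7], [8]. The conflict between convergence and tracking is studied in [10]. For arbitrary sequences, universal scheduling [9] competes with finite-lookahead policies, but its additive gap is inversely proportional to the buffer. That gap can far exceed the whole excess power of the competitor. To our knowledge, no earlier scheme follows the optimal tradeoff of a general ergodic process, for which no rate of convergence can be assumed.

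This paper compares the scheduler directly with a clairvoyant one on the realized sequence. With bounded arrivals, and gains bounded above and away from zero, we prove three results.

1. One causal scheme matches the clairvoyant's *excess* weighted energy over the ergodic optimum within a factor $1+\eta$, up to $\epsilon$ per block and a fixed transient. This holds in every window, with a buffer larger by a factor $O(J\eta^{-1}\log(J/\epsilon))$ (Theorem 1).
2. For $J\ge2$, $\eta\le1/64$ and $\epsilon$ polynomially small in $\eta/J$, some ergodic process requires this factor even when its law is known (Theorem 2).
3. Under time division, some two-user process requires a factor $\Omega(\epsilon^{-1/2})$ (Theorem 3).

The logarithm thus depends on the greedy structure of the capacity-achieving allocation.

Several ingredients are borrowed. The split of a price into a learned part and a queue correction is from [7], [8]. Prices exponential in the load appear in [6], [11]. Our learning rule combines multiplicative weights [12] with the center-of-gravity method. One converse uses the chip-firing game of [14], in the spirit of carpool lower bounds [15]. The main new ingredient is a pricing rule under which all pairwise price differences change by only a small relative amount when the backlog is perturbed.

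Section II gives the models. Sections III and IV treat the multiple-access and broadcast channels. Section V presents the converses, and Section VI concludes.

## II. System Models

The multiple-access channel is $Y=\sum_j\sqrt{h_j}X_j+Z$, and the broadcast channel is $Y_j=\sqrt{h_j}X+Z_j$, with unit noise variances. Let $\lambda_j>0$ be the weight on the power of user $j$. In the broadcast channel all weights are equal. Write $n_j:=\lambda_j/h_j$, and let $c_t(r)$ be the least weighted power that supports the rate vector $r\ge0$, in nats, in block $t$.

Data $a_t\ge0$ arrive in block $t$, and the backlog is $q_t=(q_{t-1}+a_t-r_t)^+$. A schedule *has buffer $B$* if $q_t\in[0,B]^J$ at all times. For constant arrivals this is a hard delay bound. Since $c_t$ is nondecreasing, we may assume that a competing schedule never serves more than is queued. A *causal* scheduler sees the present and past states and arrivals. A *clairvoyant* one also sees the future. Our standing assumption is the following.

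**(A1)** In every block, $n_j\in[1/H,1]$ for all $j$, and $\|a_t\|_1\le A$.

The upper bound $1$ fixes the unit of power. Gains, weights and arrivals may otherwise vary arbitrarily.

For a window $I=\{t_0+1,\dots,t_1\}$, define two benchmarks.

- $E_\infty(I)$ is the minimum of $\sum_Ic_t(r_t)$ subject to $\sum_Ir_t=\sum_Ia_t$. It is the ergodic optimum for the empirical distribution of the window.
- $E_B(I)$ is the minimum of $\sum_Ic_t(r_t)$ over clairvoyant schedules with buffer $B$, with free initial and final backlogs in $[0,B]^J$.

*Notation:* Vector inequalities, $u^+=\max(u,0)$ and $u^-=(-u)^+$ are element-wise. We write $\mathbf 1$ for the all-one vector, $\mathbf e_j$ for a coordinate vector, and $\mathbb E$ for expectation. Logarithms are natural.

## III. Fading Multiple Access Channel

Fix $B\ge1$ and $\eta,\epsilon\in(0,1]$, and put
$$L:=A+3+\log\frac{JH}{\epsilon},\quad M:=e^{A+1},\quad \delta:=e^{-2L},\quad \gamma:=\frac{\eta}{40(1+\eta)},$$
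$$b:=\frac B\gamma,\quad \Gamma:=17bJ^2ML,\quad \Theta:=\frac\Gamma\gamma,\quad N_0:=\lceil20JL\rceil,\quad \mathcal M:=[0,M]^J.$$
Then $L\ge3$, $\gamma\le1/80$, $JMH\le e^{L-2}$ and $\delta ML\le\epsilon/49$.

### A. Greedy Allocation and the Ergodic Benchmark

Order the users so that $n_1\ge\dots\ge n_J$. Let $n_{J+1}:=0$ and $R_k:=r_1+\dots+r_k$. By [2],
$$c(r)=\sum_{k=1}^Jn_k\big(e^{R_k}-e^{R_{k-1}}\big)=\sum_{k=1}^J(n_k-n_{k+1})\big(e^{R_k}-1\big).\tag{1}$$
This function is convex, nondecreasing and at most $e^{\|r\|_1}$. Setting $c(u):=c(u^+)$ extends it convexly to $\mathbb R^J$. Define
$$\phi(\mu):=\max_u\{\mu\cdot u-c(u)\},\qquad \ell(\mu,u):=c(u)-\mu\cdot u+\phi(\mu)\ge0.$$
We call $\ell(\mu,u)$ the *loss* of $u$ at price $\mu$, and call $u$ *greedy for $\mu$* if it attains the maximum. In that case $\mu\ge0$, and $\mu_j=0$ whenever $u_j<0$.

Add an idle user $0$ with $n_0=0$, whose entry in every price vector is zero. By the rearrangement inequality, (1) is the minimum of $\int_0^\infty e^sn_{\pi(s)}\,ds$ over assignments $\pi$ of "layers" $s\ge0$ that give measure $r_j$ to each user $j\ge1$. Hence, for $\mu\ge0$,
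$$\phi(\mu)=\int_0^\infty\max_{0\le j\le J}(\mu_j-e^sn_j)\,ds.\tag{2}$$
A greedy allocation gives almost every layer to a maximizer in (2). This is the rule of [2]. In particular, $\|u^+\|_1\le(\log(H\|\mu\|_\infty))^+$.

For $m\in\mathcal M$, let $r_t(m)\ge0$ denote a greedy allocation in block $t$. It is a subgradient of $\phi_t$ at $m$, and
$$\|r_t(m)\|_1\le L-2,\qquad \phi_t(m)\le M(L-2).\tag{3}$$

*Lemma 1:* Under (A1), $E_\infty(I)=\max_{m\in\mathcal M}\sum_{t\in I}\big(m\cdot a_t-\phi_t(m)\big)$.

The proofs of all lemmas are in the Appendix.

### B. Pricing the Backlog

The price will be $m+\nu$, where $m$ is a learned *anchor* and $\nu$ depends on a signed virtual backlog $Q$. Let $\psi(0)=0$ and $\psi'(x)=\operatorname{sgn}(x)\log(1+|x|/\delta)$, and define
$$\Psi(\nu):=b\sum_{1\le i<j\le J}\psi(\nu_i-\nu_j)+bJ\sum_{j=1}^J\psi(\nu_j).\tag{4}$$
This function is $C^2$ and superlinear, with a positive definite Hessian. Let $\Phi\ge0$ be its convex conjugate. Then $\nabla\Phi=(\nabla\Psi)^{-1}$ is $C^1$ on $\mathbb R^J$, and we take $\nu=\nabla\Phi(Q)$.

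The scheduler does not know the clairvoyant's backlog. The next lemma shows that subtracting it would hardly change any price difference.

*Lemma 2:* Let $\|Q'-Q\|_\infty\le B/2$, $\nu=\nabla\Phi(Q)$ and $\nu'=\nabla\Phi(Q')$. Then, for all $0\le i,j\le J$,
$$\big|(\nu_i'-\nu_j')-(\nu_i-\nu_j)\big|\le\gamma\big(|\nu_i-\nu_j|+\delta\big).\tag{5}$$

In each layer of (2), two allocations differ only by replacing one user with another. Control of pairwise differences is therefore enough to compare their losses.

*Lemma 3:* Let $m\ge0$, let $u$ be greedy for $m+\nu$, and let $\nu'$ satisfy (5). Then, for every $r\ge0$,
$$(1-\gamma)\ell(m,u)\le(1+\gamma)\ell(m,r)+\nu'\cdot(u-r)+\gamma\delta(\|u\|_1+\|r\|_1).$$

### C. Resource Allocation Without Channel Statistics

The anchor is held fixed until enough loss has been observed to justify moving it.

**Algorithm 1** Universal dual iterations

1. **initialize** with $q_0=Q_0=0$ and the weight function $w\equiv1$ on $\mathcal M$.
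2. **repeat on-line:** in block $t$, let $m_t$ be the centroid of $w$, and compute
$$u_t:=\arg\min_{u\in\mathbb R^J}\big\{\ell_t(m_t,u)+\Phi(Q_{t-1}+a_t-u)\big\}.\tag{6}$$
Transmit at rates $u_t^+$, padding if necessary, and set $Q_t:=Q_{t-1}+a_t-u_t$.
3. **close a phase** once the sum of $\ell_s(m_s,u_s)$ over the current phase reaches $\Theta$. With $g:=\sum_{s\in\text{phase}}(r_s(m_t)-u_s)$, multiply $w(y)$ by $\exp\big(-[1+g\cdot(y-m_t)/\Theta]^+\big)$.
4. **close an epoch** after every $N_0$ phases, and reset $w\equiv1$.

The minimizer in (6) exists and is unique because $\Phi$ is strictly convex and superlinear. The optimality condition says that $u_t$ is greedy for $m_t+\nu_t$, where $\nu_t:=\nabla\Phi(Q_t)$. With a fixed anchor and a quadratic $\Phi$, (6) would be an implicit form of the rate-multiplier update in [1].

*Lemma 4:* Under (A1), for all $t$,
$$\Phi(Q_t)\le2bJ^2ML,\quad \|\nu_t\|_\infty\le5JML,\quad \|Q_t\|_\infty\le8bJL,$$
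$$\|u_t^+\|_1\le2L,\qquad \ell_t(m_t,u_t)\le\Theta.$$

*Lemma 5:* Under (A1), every completed epoch $\mathcal K$ and every $y\in\mathcal M$ satisfy
$$N_0\Theta\le8\sum_{t\in\mathcal K}\ell_t(y,u_t)+\epsilon|\mathcal K|.$$

Let $E(I):=\sum_{t\in I}c_t(u_t)$ be the weighted energy spent by Algorithm 1.

**Theorem 1:** On every sequence satisfying (A1), Algorithm 1 has buffer
$$D:=1280\,JLB/\eta,$$
and in every window $I$,
$$E(I)-E_\infty(I)\le(1+\eta)\big(E_B(I)-E_\infty(I)\big)+\epsilon|I|+W.\tag{7}$$
Here $W:=(20N_0+6)\Gamma\le Ce^AJ^3L^2B/\eta$ for an absolute constant $C$.

*Proof:* Element-wise,
$$q_t=\max_{0\le s\le t}\sum_{s<k\le t}(a_k-u_k^+)\le\max_{0\le s\le t}(Q_t-Q_s).$$
By Lemma 4 each entry is at most $16bJL\le D$.

Let $(r_t^\circ,q_t^\circ)$ attain $E_B(I)$. Put $Y_t:=Q_t-q_t^\circ+(B/2)\mathbf 1$ and $\nu_t':=\nabla\Phi(Y_t)$. Lemma 2 applies to $Q_t$ and $Y_t$, and gives in particular $\|\nu_t'\|_\infty\le6JML$. Since $u_t-r_t^\circ=Y_{t-1}-Y_t$, convexity yields
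$$\sum_{t\in I}\nu_t'\cdot(u_t-r_t^\circ)\le\Phi(Y_{t_0})\le\Phi(Q_{t_0})+\frac{JB}2\|\nu_{t_0}'\|_\infty\le\Gamma.$$
Using $\|u\|_1=2\|u^+\|_1-\mathbf 1\cdot u$ and Lemma 4,
$$\sum_{t\in I}(\|u_t\|_1+\|r_t^\circ\|_1)\le4L|I|+16bJ^2L+A|I|+JB\le5L|I|+\Gamma.$$
Let $S:=\sum_I\ell_t(m_t,u_t)$ and $S^\circ:=\sum_I\ell_t(m_t,r_t^\circ)$. Summing Lemma 3 gives $(1-\gamma)S\le(1+\gamma)S^\circ+\gamma\epsilon|I|+2\Gamma$. Hence
$$S-S^\circ\le2\gamma S+\gamma\epsilon|I|+2\Gamma.$$

Suppose that $N$ phases meet $I$. Lemma 4 gives $S\le2\Theta N$. Also,
$$E(I)-E_B(I)=S-S^\circ+\sum_{t\in I}m_t\cdot(Y_{t-1}-Y_t).$$
Within each phase the last sum telescopes to at most $MJ(16bJL+B)\le\Gamma=\gamma\Theta$. Therefore
$$E(I)-E_B(I)\le5\gamma\Theta N+\gamma\epsilon|I|+2\Gamma.\tag{8}$$

It remains to bound $N$. For the maximizer $m^*$ in Lemma 1,
$$\sum_{t\in I}\ell_t(m^*,u_t)=E(I)-E_\infty(I)+m^*\cdot(Q_{t_1}-Q_{t_0})\le E(I)-E_\infty(I)+\Gamma.$$
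All but at most two of the epochs meeting $I$ are completed and contained in $I$. Losses are nonnegative, so Lemma 5 gives
$$\Theta N\le8\big(E(I)-E_\infty(I)+\Gamma\big)+\epsilon|I|+2N_0\Theta.$$
Substituting in (8),
$$(1-40\gamma)\big(E(I)-E_\infty(I)\big)\le E_B(I)-E_\infty(I)+6\gamma\epsilon|I|+(10N_0+3)\Gamma.$$
Since $(1-40\gamma)^{-1}=1+\eta\le2$, this proves (7). ∎

### D. Discussions

*1) Ergodic Fading:* Let the states and arrivals be jointly stationary and ergodic. The quantity $E_B$ is superadditive over adjacent windows. By Kingman's theorem, $E_B(\{1,\dots,T\})/T$ converges almost surely and in mean to a constant $P_B$. No scheduler with buffer $B$ has smaller average power.

By Lemma 1, (3) and the ergodic theorem, $E_\infty(\{1,\dots,T\})/T$ converges to
$$P_\infty:=\max_{m\in\mathcal M}\mathbb E[m\cdot a_t-\phi_t(m)].$$
The duality argument of Lemma 1 identifies $P_\infty$ as the least weighted power whose ergodic capacity region contains $\mathbb Ea_t$. Dividing (7) by $T$ gives the following.

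*Corollary 1:* For every stationary ergodic process satisfying (A1), the limsup average power $P$ of Algorithm 1 obeys, almost surely,
$$P-P_\infty\le(1+\eta)(P_B-P_\infty)+\epsilon.\tag{9}$$

No mixing condition or density is needed, and the parameters can be set from the available buffer $D$ and the constants $J,A,H$. For example, take $\eta=1$, $\epsilon=D^{-\log D}$ and $B=D/(1280JL)$. Whenever the clairvoyant excess is $O(B^{-\alpha})$, the scheme has excess at most $D^{-\alpha+o(1)}$, without knowing $\alpha$.

*2) Tracking:* Since (7) holds in every window, it also controls recovery after an unannounced change of statistics.

*Corollary 2:* Assume (A1), with $J,A,H$ fixed and constant arrivals $\rho>0$. For small $\epsilon$, take $\eta=1$ and $B=\epsilon^{-1/2}\log(1/\epsilon)$, so that $D=O(\epsilon^{-1/2}\log^2(1/\epsilon))$. If the states are i.i.d. in a given window with $|I|\ge\epsilon^{-3/2}\log^3(1/\epsilon)$, then
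$$\mathbb EE(I)/|I|\le P_\infty+O(\epsilon),$$
uniformly over their law and over everything that precedes $I$.

The proof is in Appendix F. For comparison, the standard constant-stepsize bounds are $O(1/\epsilon)$ on backlog and $O(1/\epsilon^2)$ on convergence time. The backlog in Corollary 2 exceeds the average backlog of [6] by one logarithm, but it is a deterministic bound.

*3) Utility Maximization:* Theorem 1 allows varying weights and arrivals, so it can serve as an inner loop for the problem of [1]. Let the fading be stationary and ergodic. Let $U$ be concave and continuous on a compact convex set $\mathcal X$ of rate vectors that meet the minimum rate requirements. Let $\Lambda$ be a compact convex set of positive weights. Assume (A1) for all arrivals in $\mathcal X$ and weights in $\Lambda$.

Individual power budgets $\bar P$ are enforced by a penalty:
$$\mathcal U(x,p):=U(x)-\max_{\lambda\in\Lambda}\lambda\cdot(p-\bar P).$$
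Write $P_B(x,\lambda)$ for $P_B$ with constant arrivals $x$ and weights $\lambda$, and set
$$V_B:=\max_{x\in\mathcal X}\min_{\lambda\in\Lambda}\{U(x)+\lambda\cdot\bar P-P_B(x,\lambda)\},\qquad \Delta_B:=\max_{\mathcal X\times\Lambda}(P_B-P_\infty).$$
A clairvoyant scheduler carrying constant rates with buffer $B$ has penalized utility at most $V_B$. Also, $V_\infty$ is the optimum in [1] when $\mathcal X$ and $\Lambda$ contain its optimal rates and power multipliers.

Divide time into frames of $T$ blocks. Let $f_k(x,\lambda)$ be $E_B/T$ on frame $k$ for constant $(x,\lambda)$. Run Algorithm 1 with $(x_k,\lambda_k)$ in frame $k$, and let $p_k$ be the resulting average power vector. From arbitrary $(x_1,\lambda_1)\in\mathcal X\times\Lambda$, update
$$\lambda_{k+1}=\operatorname{Proj}_\Lambda\big[\lambda_k+k^{-1/2}(p_k-\bar P)\big],\qquad x_{k+1}\in\arg\max_{x\in\mathcal X}\{U(x)-f_k(x,\lambda_{k+1})\}.$$

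*Corollary 3:* In this setting the buffer is $D$ for every $T$, and the averages $\bar x_K,\bar p_K$ over $K$ frames satisfy
$$\liminf_{T\to\infty}\liminf_{K\to\infty}\mathbb E\,\mathcal U(\bar x_K,\bar p_K)\ge V_B-\eta\Delta_B-\epsilon.$$

The proof is in Appendix G.

*4) Complexity and Scope:* Each block requires a $J$-dimensional convex program, and each phase requires the centroid of a log-concave density. We assume that both are computed exactly. This is more work than the update in [1]. Unbounded laws such as Rayleigh fading must be truncated to meet (A1). The dynamic range $H$ enters the buffer only through $\log H$.

## IV. Fading Broadcast Channel

Order the users so that $n_1\ge\dots\ge n_J$. Let $S_k$ be the weighted power given to users $k,\dots,J$, with $S_{J+1}=0$. The least power supporting $r$ is attained by superposition coding [3], for which
$$S_k-S_{k+1}=(n_k+S_{k+1})(e^{r_k}-1).$$
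Thus $S_k=e^{r_k}S_{k+1}+n_k(e^{r_k}-1)$. Unrolling this recursion shows that $S_1$ equals (1), in agreement with [4].

Section III used the channel only through (1). Theorem 1 and its corollaries therefore hold for the broadcast channel, with a scalar weight and budget in Corollary 3.

## V. Converse Results

The results below hold for both channels, with unit weights. The scheduler may be randomized and may know the law of the process. Here $P$ denotes the liminf of its expected average power.

**Theorem 2:** There is an absolute constant $\kappa>0$ with the following property. Let $J\ge2$, $B\ge1$, $0<\eta\le1/64$ and $0<\epsilon\le\kappa(\eta/J)^{12}$. There is a stationary ergodic fading process with constant arrivals, satisfying (A1) with $A=1$ and $H=4$, on which (9) fails for every causal scheduler with buffer
$$D\le\kappa\,JB\eta^{-1}\log(1/\epsilon).$$

In this range $L=O(\log(1/\epsilon))$, so Theorems 1 and 2 match up to an absolute constant. The worst-case price of causality is $\Theta(J\eta^{-1}\log(1/\epsilon))$, and knowledge of the statistics does not lower its order.

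Now restrict all schedulers, including the benchmarks, to time division. For two users, (1) is replaced by
$$c^{\rm TD}(r):=\inf_{\alpha_1+\alpha_2=1,\ \alpha_j>0}\ \sum_{j=1}^2\alpha_jn_j\big(e^{r_j/\alpha_j}-1\big).$$

**Theorem 3:** There are absolute constants $A,H,B_0,\kappa>0$ with the following property. Let $B\ge B_0$, $G\ge1$ and $0<\epsilon\le\kappa/G^2$. There is a two-user stationary ergodic fading process with constant arrivals, satisfying (A1), on which $P_B-P_\infty\le\epsilon$ under time division. On this process, every causal time-division scheduler with buffer $D\le\kappa B/(G\sqrt\epsilon)$ has $P-P_\infty>G\epsilon$.

Taking $G=3$ shows that (9) requires a buffer factor $\Omega(\epsilon^{-1/2})$ under time division. Superposition exchanges rate between users one nat for one nat. Time division offers a continuum of exchange ratios, and the proof exploits this. Both theorems are proved in Appendices H–J.

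## VI. Conclusion

For Gaussian multiple-access and broadcast channels satisfying (A1), one causal scheme follows the clairvoyant power–delay tradeoff in every window of every fading sequence, in the sense of (7). Its buffer overhead is logarithmic in the additive accuracy and is order-optimal in the range of Theorem 2. Under time division the worst-case overhead is polynomial. Untruncated fading laws and benchmarks with only an average delay constraint remain open.

## Appendix

### A. Proof of Lemma 1

Let $F(x):=\inf\{|I|^{-1}\sum_Ic_t(u_t):\sum_Iu_t=|I|x\}$. It is convex and nondecreasing on $\mathbb R^J$, with $0\le F(x)\le e^{\|x\|_1}$. At the mean arrival vector $\bar a$, monotonicity of $c_t$ gives $|I|F(\bar a)=E_\infty(I)$.

A subgradient $m^*$ at $\bar a$ satisfies $0\le m_j^*\le F(\bar a+\mathbf e_j)\le M$. Moreover,
$$F(\bar a)-m^*\cdot\bar a=\inf_x\{F(x)-m^*\cdot x\}=-|I|^{-1}\sum_I\phi_t(m^*).$$
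For any other $m$, weak duality gives $E_\infty(I)\ge\sum_I(m\cdot a_t-\phi_t(m))$. ∎

### B. Proof of Lemma 2

Introduce $J$ copies of the idle user, indexed $J+1,\dots,2J$, each with price $0$ and backlog $-J^{-1}\sum_{j\le J}Q_j$. Then $Q=\nabla\Psi(\nu)$ gives
$$Q_i=b\sum_{k=1}^{2J}\psi'(\nu_i-\nu_k),\qquad 1\le i\le2J.$$
Move linearly from $Q$ to $Q'$ in unit time, so that $|\dot Q_i|\le B/2$ for all $2J$ indices. Put
$$d_{ik}:=\delta+|\nu_i-\nu_k|,\qquad v_{ik}:=(\dot\nu_i-\dot\nu_k)/d_{ik}.$$
Then $v_{ik}=-v_{ki}$ and $\dot Q_i=b\sum_kv_{ik}$.

At a given time, let the pair $i\ne j$ maximize $v_{ij}$, with value $v\ge0$. For any other $k$,
$$v_{ik}d_{ik}+v_{kj}d_{kj}=vd_{ij}.$$
If $d_{ik}\ge d_{kj}$, the triangle inequality gives
$$(v_{ik}+v_{kj})d_{kj}=vd_{ij}-v_{ik}(d_{ik}-d_{kj})\ge v(d_{ij}-d_{ik}+d_{kj})\ge0.$$
The other case is symmetric. Consequently,
$$B\ge\dot Q_i-\dot Q_j=2bv+b\sum_{k\ne i,j}(v_{ik}+v_{kj})\ge2bv,$$
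so $v\le\gamma/2$. Every price difference $x$ therefore obeys $|\dot x|\le(\gamma/2)(\delta+|x|)$. Gronwall's inequality and $e^{\gamma/2}-1\le\gamma$ give (5). ∎

### C. Proof of Lemma 3

Let $l_j(s):=\max_k(m_k-e^sn_k)-(m_j-e^sn_j)\ge0$. If $\pi$ is an optimal layer assignment for $r$, then $\ell(m,r)=\int l_{\pi(s)}(s)\,ds$. The same holds for $u^+$.

Suppose that layer $s$ goes to $i$ under $u^+$ and to $j$ under $r$. Greediness gives $\nu_i-\nu_j\ge l_i-l_j$ for almost every $s$. Since $x\mapsto x-\gamma|x|$ is increasing, (5) implies
$$\nu_i'-\nu_j'\ge l_i-l_j-\gamma|l_i-l_j|-\gamma\delta\ge(1-\gamma)l_i-(1+\gamma)l_j-\gamma\delta.$$
When $i=j=0$, the inequality holds without the term $\gamma\delta$. Integrating proves the lemma with $u^+$ in place of $u$.

Finally, $\ell(m,u)=\ell(m,u^+)+m\cdot u^-$. If $u_j<0$, then $\nu_j=-m_j$, and (5) gives $(1-\gamma)m_j\le-\nu_j'+\gamma\delta$. Multiply by $u_j^-$ and add. ∎

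### D. Proof of Lemma 4

For $\nu=\nabla\Phi(Q)$, the value $\Phi(Q)$ is given by (4) with $\psi(x)$ replaced by
$$x\psi'(x)-\psi(x)=|x|-\delta\log(1+|x|/\delta).$$
This lies between $\max(0,|x|/2-\delta)$ and $|x|$. Hence
$$bJ\big(\|\nu\|_\infty/2-\delta\big)\le\Phi(Q)\le2bJ^2\|\nu\|_\infty.\tag{10}$$

Choose $z=\pm\mathbf e_j$ with $\nu_t\cdot z=\|\nu_t\|_\infty$. By (3), $\ell_t(m_t,a_t+z)\le ML$. Compare the greedy $u_t$ with $a_t+z$, and use $\Phi(Q_t)-\Phi(Q_{t-1})\le\nu_t\cdot(a_t-u_t)$. This gives
$$\Phi(Q_t)+\ell_t(m_t,u_t)\le\Phi(Q_{t-1})+ML-\|\nu_t\|_\infty.\tag{11}$$
Thus $\Phi$ can increase only when $\|\nu_t\|_\infty\le ML$. Induction and (10) give $\Phi(Q_t)\le2bJ^2ML$, and then $\|\nu_t\|_\infty\le5JML$.

The bound on the loss follows from (11). The remaining bounds are
$$\|Q_t\|_\infty\le2bJ\log(1+10JML/\delta)\le8bJL,\qquad \|u_t^+\|_1\le\log(6JMLH)\le2L.\quad∎$$

### E. Proof of Lemma 5

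We use Grünbaum's inequality in the form of [13]: under a log-concave probability density, every half-space containing the centroid has probability at least $1/e$.

The weight $w$ remains log-concave. At an update it is multiplied by at most $1/e$ on $\{y:g\cdot(y-m_t)\ge0\}$, and by at most $1$ elsewhere. So $\int w$ is multiplied by at most $1-(1-1/e)/e\le e^{-1/4}$.

The loss of a phase is a nonnegative convex function of the price. At $m_t$ it is at least $\Theta$ and has subgradient $g$. It therefore dominates $[\Theta+g\cdot(y-m_t)]^+$. Just before the reset we thus have $w\ge e^{-F/\Theta}$, where $F(y):=\sum_{\mathcal K}\ell_t(y,u_t)$.

The cube $(1-\delta)y+\delta\mathcal M\subset\mathcal M$ has relative volume $e^{-2JL}$. By (3) and Lemma 4, on this cube $F$ exceeds $F(y)$ by at most
$$\delta M\Big(L|\mathcal K|+\Big\|\sum_{\mathcal K}u_t\Big\|_1\Big)\le2\delta ML|\mathcal K|+\Gamma\le\frac{\epsilon|\mathcal K|}8+\Theta.$$
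Comparing the upper and lower bounds on $\int w$,
$$\frac{N_0}4\le2JL+1+\frac{F(y)+\epsilon|\mathcal K|/8}{\Theta}.$$
The lemma follows because $2JL+1\le N_0/8$. ∎

### F. Proof of Corollary 2

Let $r_t^*$ be an optimal ergodic allocation for the law in $I$. These vectors are i.i.d., have mean $\rho$, and are greedy for some $m^*\in\mathcal M$. In particular $\|r_t^*\|_1\le\log(MH)$.

Split $I$ into frames of $\tau=\lfloor B^2/(C_1\log B)\rfloor$ blocks. Call a frame good if all its initial partial sums of $r_t^*-\rho$ have sup-norm at most $B/4$. For a large constant $C_1$, Hoeffding's maximal inequality makes a frame bad with probability $O(B^{-2})$.

Start a clairvoyant schedule at backlog $(B/2)\mathbf 1$. In a bad frame it sends $\rho$, with loss $O(1)$ per block. In a complete good frame it sends $(1+\theta_j)r_{t,j}^*$, where $\theta_j$ makes the frame total equal $\tau\rho_j$. Then $|\theta_j|\sum_tr_{t,j}^*\le B/4$, so the backlog stays in $[0,B]^J$ and $\theta_j=O(B/\tau)$. In a final incomplete good frame it sends $r_t^*$.

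By (1), $\ell_t(m^*,\cdot)$ is smooth on the orthant, with uniformly bounded Hessian on bounded sets. It vanishes at $r_t^*$, as do its partial derivatives in the coordinates where $r_t^*>0$. The scaling therefore costs loss $O(B^2/\tau^2)$ per block. Hence
$$\mathbb EE_B(I)\le|I|P_\infty+O\big(|I|B^{-2}\log^2B+B\big).$$
Lemma 1 gives $\mathbb EE_\infty(I)\ge|I|P_\infty$. Now apply (7) with $W=O(BL^2)$. ∎

### G. Proof of Corollary 3

Let $f_k^\infty$ be the analogue of $f_k$ for $E_\infty$. Let $d_k$ be the larger of $\sup|f_k-P_B|$ and $\sup|f_k^\infty-P_\infty|$ over $\mathcal X\times\Lambda$.

By (1), $1+c(r+z)\le e^{\|z\|_1}(1+c(r))$ for $z\ge0$. Also, $c$ is monotone and homogeneous in $\lambda$. Hence $f_k$ and $f_k^\infty$ are bounded and equicontinuous, uniformly in $T$. Their pointwise convergence and stationarity give $\mathbb Ed_k=\mathbb Ed_1\to0$ as $T\to\infty$.

Theorem 1 on frame $k$ gives
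$$\lambda_k\cdot p_k\le P_B(x_k,\lambda_k)+\eta\Delta_B+3d_k+\epsilon+W/T.$$
For $k\ge2$, the choice of $x_k$ gives $U(x_k)+\lambda_k\cdot\bar P-P_B(x_k,\lambda_k)\ge V_B-2d_{k-1}$.

The $p_k$ are bounded by Lemma 4. The regret bound for projected gradient ascent with stepsize $k^{-1/2}$ [16] therefore states that
$$\max_{\lambda\in\Lambda}\sum_{k\le K}(\lambda-\lambda_k)\cdot(p_k-\bar P)=O(\sqrt K).$$
Combine these three inequalities, average over $k$, and use the concavity of $U$. ∎

### H. Martingale Prices

Both converses use processes of the following form. Time is divided into *steps*. Step $k$ has a price $\mu^k\ge0$ and *nominal* rates $\hat r_t$. These rates are greedy for $\mu^k$ and add up to the arrivals of the step. Steps are grouped into i.i.d. *cycles*, of mean length $\bar T$ blocks. Within a cycle the price is a martingale, and after the cycle it returns to its initial value.

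A finite irreducible Markov chain generates each construction, so its stationary version is ergodic. We let the causal scheduler observe this chain. Let $\hat P$ be the nominal average power.

Consider a schedule with bounded backlog, equal to $q^k$ at the end of step $k$. We have $c_t(r_t)-c_t(\hat r_t)=\ell_t(\mu^k,r_t)+\mu^k\cdot(r_t-\hat r_t)$. Summation by parts gives
$$\sum_t\big(c_t(r_t)-c_t(\hat r_t)\big)=\sum_k\sum_{t\in\text{step }k}\ell_t(\mu^k,r_t)+\sum_kq^k\cdot(\mu^{k+1}-\mu^k)+O(1).\tag{12}$$
For a causal scheduler the martingale terms have mean zero. With buffer $D$, it follows that
$$\bar T(\hat P-P)\le D\,\mathbb E\|\mu^{\rm last}-\mu^{\rm first}\|_1,\tag{13}$$
where the two prices are the last and first of a cycle.

We use two further facts, valid for any fixed $m\ge0$. By weak duality, a schedule with bounded backlog has average power at most $P_\infty$ plus its average loss at $m$. Also, if $r$ is greedy for $m+\nu$, then
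$$\ell(m,r)\le\nu\cdot(r-r(m)).\tag{14}$$
All of this applies equally to $c^{\rm TD}$. Implied constants below are absolute.

### I. Proof of Theorem 2

*1) Prices:* Put $m:=\mathbf 1/2$, $\xi:=64\eta$ and $K:=\lfloor\log(1/\epsilon)/(4\xi)\rfloor$. Let $x_l:=\sqrt\epsilon(1+\xi)^{l-K}$ for $0\le l\le K$. Then $x_0\ge\epsilon^{3/4}$. For small $\kappa$, also $K\ge\log(1/\epsilon)/(5\xi)\ge2/\xi$.

Each user has an integer level $z_j$, equal to zero at the start of a cycle. While two users share a level, take the first such pair $(i,j)$ and perform an *excursion*. During it the price is $m+\nu$, where
$$\nu=\sqrt\epsilon\,z+x(\mathbf e_i-\mathbf e_j).$$
Here $x$ performs the nearest-neighbor martingale walk on $\{0,\pm x_0,\dots,\pm x_K\}$, from $0$ until it reaches $\pm\sqrt\epsilon$. Each visit, including the last, occupies one step. Then $z_i$ and $z_j$ change by $\pm1$ and $\mp1$, which leaves the price unchanged. The cycle ends when all levels are distinct.

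The levels always sum to zero. Consecutive occupied levels differ by at most two, since an excursion fills both neighbors of the only level it can vacate. Thus $\|\nu\|_\infty\le2J\sqrt\epsilon$. Each excursion raises $\sum z_j^2$ by two, so the cycle terminates. Distinct integers satisfy $\sum z_j^2\ge J(J^2-1)/12$. A cycle therefore has at least $J^3/32$ excursions.

Consider an edge of the grid with midpoint $y$. The drift of $|x-y|$ equals the edge length times the probability of crossing that edge. The expected distance traveled along this edge in an excursion is therefore $\sqrt\epsilon-|y|$. The sum over edges is at least $2\sqrt\epsilon(K-1/\xi)\ge K\sqrt\epsilon$. Hence the expected distance $V$ traveled by the walks in a cycle satisfies
$$V\ge J^3K\sqrt\epsilon/32.\tag{15}$$

A move of length $\Delta$ has both endpoints within $2\Delta/\xi$ of zero, and $\Delta\ge\xi x_0$. Charge each step to its outgoing move, and the last step of an excursion to its incoming move. The expected sum of $|x|$ over the steps of a cycle is then at most $4V/\xi=V/(16\eta)$. The expected number of steps is at most $2V/(\xi x_0)$.

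*2) Channels:* A step consists of $\tau:=\lceil B/(2\eta)\rceil\le B/\eta$ rounds of $J+1$ blocks. Each user receives $1/(8(J+1))$ nats per block. Unspecified entries of $n$ equal $1$.

- In block $l\le J$ of a round, only user $l$ is served. Its nominal rate $\hat r$ is $1/8-\eta$ if $l\in\{i,j\}$, and $1/8$ otherwise. Set $n_l=\mu_le^{-\hat r}$.
- In the last block, users $i$ and $j$ each have nominal rate $\eta$. Naming them so that $\mu_i\ge\mu_j$, set $n_j=\mu_je^{-2\eta}$ and $n_i=n_j+(\mu_i-\mu_j)e^{-\eta}$.

For small $\kappa$, (A1) holds with $A=1$ and $H=4$. Users with $n=1$ win no layer. Differentiating (1) in the other coordinates shows that the nominal rates are greedy. The bound on the number of steps gives
$$\bar T=O\big(BVJ\eta^{-2}\epsilon^{-3/4}\big).\tag{16}$$

At price $m$, the greedy rate in a single-user block is within $O(\|\nu\|_\infty)$ of nominal. In the shared block, a greedy allocation serves only $j$, at rate $2\eta+O(\|\nu\|_\infty)$. By (14), the nominal loss at $m$ is $O(J^2\epsilon)$ per block, plus at most $2\eta|x|$ per shared block. Therefore
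$$\bar T(\hat P-P_\infty)\le\frac{BV}{8\eta}+O(J^2\epsilon\bar T).\tag{17}$$

*3) The Clairvoyant Schedule:* Let $\Delta x$ be the next move of the walk, taken as zero at the end of an excursion. The schedule ends each step with backlog
$$\frac B2\mathbf 1-\frac B4\operatorname{sgn}(\Delta x)(\mathbf e_i-\mathbf e_j),$$
where $(i,j)$ is ordered as in the definition of $\nu$. It does so by shifting an equal amount $y$, with $|y|\le B/(2\tau)\le\eta$, between the two users in each shared block. Within a round a backlog varies by at most $1/4$, so the schedule has buffer $B$.

By (1), each shift has loss $2|x|(e^y-1-y)\le2|x|\eta^2$ at the current price, where $y$ is the increase for the higher-priced user. These losses total at most $BV/8$ per cycle in expectation. Each move contributes $-B|\Delta x|/2$ to (12). The reset contributes nothing, since $\mathbf 1\cdot\nu=0$. Hence
$$\bar T(\hat P-P_B)\ge3BV/8.\tag{18}$$

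*4) Comparison:* By (13), $\bar T(\hat P-P)\le2DJ^2\sqrt\epsilon$. Combining this with (17), (18) and $P_B\le\hat P$,
$$\bar T\big[P-P_B-\eta(P_B-P_\infty)-\epsilon\big]\ge\frac{BV}4-O(J^2\epsilon\bar T)-2DJ^2\sqrt\epsilon.$$
By (16), the middle term is $O(BVJ^3\epsilon^{1/4}/\eta^2)$, which is at most $BV/8$ for small $\kappa$. By (15), the right side is then positive whenever $D<BJK/512$. Since $K\ge\log(1/\epsilon)/(320\eta)$, the theorem follows. ∎

### J. Proof of Theorem 3

*1) Channels:* Let $\omega(\rho):=\rho-1+e^{-\rho}$. The conjugate of $c^{\rm TD}$ is $\max_j\mu_j\,\omega\big((\log(\mu_j/n_j))^+\big)$. Given $\mu>0$ and $v>0$, define $\rho_j>0$ by $\mu_j\omega(\rho_j)=v$, and set $n_j=\mu_je^{-\rho_j}$. In this state the whole segment from $(\rho_1,0)$ to $(0,\rho_2)$ is greedy for $\mu$.

At $\mu=m:=(1/2,1/4)$, the ratio $\rho_2/\rho_1$ tends to $\sqrt2$ as $v\to0$ and to $2$ as $v\to\infty$. By continuity, for all $\mu$ in a fixed neighborhood of $m$, every ratio in $[1.5,1.9]$ is attained with $\rho_1,\rho_2$ in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$. Let $\mathcal D$ be the corresponding arc of unit vectors $d\propto(\rho_1,-\rho_2)$.

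A round with price $\mu$ and direction $d\in\mathcal D$ has three blocks. The first is the shared state above, with the midpoint of the segment as nominal rate. Then each user $j$ has its own block, with nominal rate $\hat r=\rho_+-\rho_j/2$, $n_j=\mu_je^{-\hat r}$, and the other entry of $n$ equal to $1$. Arrivals are $\rho_+/3$ per user per block. So (A1) holds with absolute constants.

Write $\mu=m+\nu$. By (14), the loss at $m$ is $O(\|\nu\|_2^2)$ in the single-user blocks and at one endpoint of the segment. Along the segment this loss is affine, with slope $\nu\cdot d$. It is therefore $O(\|\nu\|_2^2)$ at the endpoint in the direction $-\operatorname{sgn}(\nu\cdot d)d$, and on the entire segment if $\nu\cdot d=0$.

*2) Prices:* Let $R:=\kappa_1\sqrt\epsilon$ and $\sigma:=C_2G\epsilon$, with constants chosen below. For small $\kappa$ we have $\sigma\le R$. Let $B_0:=8\rho_+$ and $\tau:=\lfloor B/(8\rho_+)\rfloor$.

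A cycle starts with $\nu$ of length $R$, orthogonal to the center of $\mathcal D$. A *move* consists of two steps that use the same direction $d\perp\nu$. The first has price $m+\nu$ and lasts $\lceil\rho_+/\rho_-\rceil\tau$ rounds. Then $\nu$ is replaced by $\nu\pm\sigma d$, with a fair sign, and the second step lasts $\tau$ rounds. The cycle ends after $\lceil R^2/\sigma^2\rceil$ moves, or earlier if the next direction would leave $\mathcal D$.

Each move raises $\|\nu\|_2^2$ by $\sigma^2$, so $R\le\|\nu\|_2\le2R$. The angle of $\nu$ is a martingale with increments at most $\sigma/R$. By Kolmogorov's inequality, a cycle has $\Omega(R^2/\sigma^2)$ moves on average. Thus $\bar T=\Omega(BR^2/\sigma^2)$, and (13) gives
$$\hat P-P\le O\big(D\sigma^2/(BR)\big).\tag{19}$$

*3) Comparison:* The clairvoyant starts and ends each move at backlog $(B/2)\mathbf 1$. In the second step it uses the endpoint with the smaller loss at $m$. In the first step it makes the opposite total displacement along $d$, which is possible because that step is long enough. The displacement has norm between $\tau\rho_-/2$ and $B/8$. Fluctuations within a round are at most $2\rho_+\le B/4$. So the schedule has buffer $B$.

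Its loss at $m$ is $O(R^2)$ in every block. A small $\kappa_1$ therefore gives $P_B-P_\infty\le\epsilon$.

All its rates are greedy for the current price. In (12), the contribution of $(B/2)\mathbf 1$ telescopes, and each move saves at least $\sigma\tau\rho_-/2$. Hence $\hat P-P_B\ge\kappa_2\sigma$ for an absolute $\kappa_2>0$.

Choose $C_2=2/\kappa_2$. If $D\le\kappa B/(G\sqrt\epsilon)$ with $\kappa$ small, then (19) gives $\hat P-P<\kappa_2\sigma/2$. Consequently,
$$P-P_\infty\ge P-P_B>\kappa_2\sigma/2=G\epsilon.\quad∎$$
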